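# The Worst-Case Tradeoff Between Storage and Transmission Rates for Sequential Massive Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sequential Massive Random Access (SMRA), correlated sources are compressed once, and a server answers each request by sending stored bits from positions fixed in advance. We determine the worst-case cost of this restriction for lossless coding, as the block length tends to infinity. Suppose that the storage rate may be $\beta$ times the joint entropy of the sources, and each transmission rate $\alpha$ times the conditional entropy of the request. These rates are achievable for all finite-alphabet stationary ergodic sources and all navigation graphs if and only if $1/\alpha+1/\beta\le1$. More precisely, if the joint entropy is $H$ and the storage rate is $S>H$, a client that keeps its received bits can visit sources of joint entropy $h$, along any allowed path, at total rate $Sh/(S-H+h)$. For Reed–Solomon sources, this rate is asymptotically optimal among all codes, linear or not, as the field grows. The achievability proof combines binning with coded multicasting, and the converse rests on a finite field Kakeya inequality. For real i.i.d. sources with finite variances, extraction can also imitate any lossy re-encoding server, with the same factors and a controlled increase in mean squared error.

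**Index Terms.** Massive random access, source coding with side information, fusion coding, coded caching, polynomial method.

## I. Introduction

A multiview video or the archive of a sensor network consists of many correlated sources, of which each client needs only a few. Joint compression keeps the database small. A server with many clients, however, cannot decode and recompress the database for each of them. It can only forward parts of what it has stored.

Dupraz, Maugey, Roumy and Kieffer [1] formalized this situation as *Sequential Massive Random Access* (SMRA). They asked whether a single encoding can make storage efficient and also allow efficient extraction of the requested sources. Their scheme serves every request at its conditional entropy. It stores each source in a separate bitstream, though, and its total storage can exceed the joint entropy by an arbitrarily large factor. Plain joint compression has the opposite defect.

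This paper shows that both factors can be kept bounded, whatever the number of sources and their correlation, and finds the best possible bounds. For example, twice the joint entropy is enough storage to serve every request at twice its conditional entropy. In the worst case, neither factor 2 can be lowered without raising the other.

### A. Overview of the main contributions

Throughout, the sources and the finite set of allowed navigations are fixed while the block length grows. As in [1, Definition 3], the extracted positions depend on the requests but not on the data. Let $H(X)$ be the joint entropy of the database.

1. *Achievable rates.* For finite-alphabet stationary ergodic sources and any storage rate $S>H(X)$, a client that keeps its received bits obtains sources of joint entropy $h$ at total rate
$$
\frac{Sh}{S-H(X)+h}. \tag{1}
$$
This holds after every step of every allowed navigation, with one stored string. Section IV proves it in a form that also allows side information.

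2. *Converse.* Section V considers i.i.d. sources obtained by evaluating a random polynomial of degree less than $d$ over $\mathbb F_q$. On average over the starting source, every code needs at least $1-2\log(2d)/\log q$ times the rate (1). Thus (1) is the best guarantee in terms of $S$, $H(X)$ and $h$, in the limit of large alphabets.

3. *Optimal overheads.* Section VI deduces that a transmission factor $\alpha$ and a storage factor $\beta$ can be guaranteed for all finite-alphabet stationary ergodic sources and all graphs exactly when $1/\alpha+1/\beta\le1$. This includes the basic model of [1], in which the client remembers only its last source.

4. *Lossy coding.* Section VII transfers the achievable factors to real i.i.d. sources with finite variances, at the price of some extra distortion. No converse is claimed in that setting.

### B. Related problems

The closest problem is *fusion coding*, introduced by Nayak, Ramaswamy and Rose [4], [5]. It asks for the tradeoff between storage and retrieval rates for subsets of correlated sources, and it extends the Gray–Wyner network [6]. That work gives an information-theoretic formulation and design algorithms. To our knowledge, no constant bound on both overheads was known for general sources, either there or in SMRA.

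Our scheme borrows the coded multicasting of Maddah-Ali and Niesen [7], with a placement modeled on their decentralized scheme [8]. An SMRA client has no prefilled cache, but it can download a small portion of the whole database and compute from it what other clients want. This use of raw data comes from coded distributed computing [9]. The quantity that we balance in (4) also governs the packet lengths in the heterogeneous scheme of Xu and Tao [10]. Here the multicasting gain reduces the server's storage, and the placement is nested along the navigation.

Redundancy and access have also been studied for linear computations on a single data vector [12], [13], and for the recovery of single symbols [14]. Gál and Miltersen [11] proved a lower bound on the product of redundancy and probes for polynomial evaluation, of a shape similar to (1). Their bound concerns one polynomial, whereas an SMRA code may mix arbitrarily many. Our converse uses the method of multiplicities [16] and the strong functional representation lemma [19].

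### C. Notations

The sources are $X_{(1)},\dots,X_{(L)}$, and $X=(X_{(1)},\dots,X_{(L)})$ is the database. A superscript $n$ denotes a block of $n$ symbols. Logarithms are in base 2. For stationary sources, $H(\cdot)$ and $H(\cdot|\cdot)$ denote entropy rates. We write $Y_{<c}=(Y_1,\dots,Y_{c-1})$ and define $Y_{\le c}$ likewise.

## II. Sequential Massive Random Access with Joint Storage

### A. Forest-based description of the navigation

In [1], the allowed requests are given by a directed graph on $\{0,1,\dots,L\}$. A client starts at vertex $0$, which carries a constant source $X_{(0)}$. It may request $X_{(k)}$ after $X_{(j)}$ if $j\to k$ is an edge. The following definition covers several assumptions on the client's memory at once.

**Definition 1 (Navigation forest).** A navigation forest is a finite rooted forest. Each root $r$ carries a side information source $V_r$, known to the clients that start at $r$. Each other node $v$ carries a *demand* $W_v$, which is a symbol-by-symbol function of $X$. For a node $v$ with root $r$, let $K_v$ consist of $V_r$ and the demands on the path from $r$ to $v$, including that of $v$. Set
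$$
h_v=H(K_v|V_r).
$$

Except in Section VII, $X$ and the $V_r$ are jointly stationary and ergodic, with finite alphabets. A navigation graph gives rise to three forests.

- *One-source memory.* Each vertex $j$ gives a root with side information $X_{(j)}$. This root has a child with demand $X_{(k)}$ for each edge $j\to k$. This is the basic model of [1].
- *All-source memory.* Each possible state of a navigation (its current vertex and its set of visited sources) gives a root, with the visited sources as side information. Its children are the allowed next requests. This is the model of [1, Section VII].
- *Full memory.* There is one tree, with constant side information. Its nodes are the walks from $0$ up to some fixed length, and the demand of a walk is its last source. Here the client also keeps the bits it has received.

### B. Coding scheme definition

**Definition 2 (Joint SMRA code).** A code of length $n$ consists of:

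- an *offline encoder*, which maps $X^n$ to a binary string of fixed length $s_n$;
- for each non-root node $v$, an *online extractor*, which sends the stored bits in a fixed set $I_v$ of positions;
- for each non-root node $v$ with root $r$, a *decoder*, which estimates $W_v^n$ from $V_r^n$ and the bits sent along the path to $v$.

The rates $(S,(R_v)_v)$ are *achievable* if there is a sequence of codes with $\limsup s_n/n\le S$ and $\limsup|I_v|/n\le R_v$ for all $v$, such that the probability that some decoder errs tends to $0$. The *cumulative rate* $\bar R_v$ is the sum of the rates on the path to $v$.

The set of achievable rates is closed, by a diagonal argument. The essential change from [1, Definition 3] is that a stored bit may serve requests for different sources.

## III. Revisiting State of the Art Results

### A. Separate incremental coding

Let $\mathcal J_{(k)}$ be the set of in-neighbors of $k$. For i.i.d. sources and one-source memory, the scheme of [1] achieves
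$$
S=\sum_{k=1}^L\max_{j\in\mathcal J_{(k)}}H(X_{(k)}|X_{(j)}),\qquad R_{(k)|(j)}=H(X_{(k)}|X_{(j)}). \tag{2}
$$
These rates are optimal when each source has its own bitstream. Later work on Gaussian sources with memory [2] and on 360-degree images [3] uses the same principle.

### B. Joint compression

Compressing the database as a whole, and sending all of it, achieves $S=R_v=H(X)$.

For the sources of Definition 4 below, (2) stores $L/d$ times the joint entropy, while joint compression sends $d$ times the entropy of a first request. Both factors can be arbitrarily large at once. Time sharing leaves one of the two overheads at least $\frac12\min(L/d,d)$.

## IV. Achievable Transmission and Storage Rates

**Theorem 3.** *Consider any navigation forest with jointly stationary ergodic finite-alphabet sources. Let $S>\max_rH(X|V_r)$ and $\lambda_r=S-H(X|V_r)$. The storage rate $S$ is achievable together with transmission rates such that, for every non-root node $v$ with root $r$,*
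$$
\bar R_v=\frac{S\,h_v}{\lambda_r+h_v}. \tag{3}
$$
*In particular, $\bar R_v\le H(X|V_r)$, and $R_v\le (S/\lambda_r)\,H(W_v|K_u)$, where $u$ is the parent of $v$.*

*Remark:* The rate (3) depends on the path only through $h_v$. A client that reveals its requests one at a time therefore pays the same total as a client that announces them all at the start.

*Remark:* Take the database to be one source $X_{(k)}$, demanded in full, with side informations $X_{(j)}$, $j\in\mathcal J_{(k)}$. Then (3) equals $H(X_{(k)}|X_{(j)})$, and we recover (2).

*Proof.* The block is cut into segments, and one packet is stored per segment. A packet describes the whole database on its segment. It also carries, for each of its readers, part of that reader's demand on other segments. The other readers will already know this part, so all of them can use the same spare room in the packet.

*Choice of parameters.* Fix $\epsilon>0$. For a node $v$ with parent $u$ and root $r$, let
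$$
\Delta_v=H(W_v|K_u)=h_v-h_u,\qquad \nu_v=\frac{\Delta_v+\epsilon}{\lambda_r+h_v+\epsilon}\in(0,1).
$$
The demands are functions of $X$, so $H(X|K_u)=H(X|V_r)-h_u$. Consequently,
$$
H(X|K_u)+\frac{1-\nu_v}{\nu_v}(\Delta_v+\epsilon)=H(X|K_u)+\lambda_r+h_u=S. \tag{4}
$$

*Segmentation.* Call a set $T$ of non-root nodes *closed* if it contains all descendants of its elements. Let $\partial T$ be the set of nodes of $T$ whose parent is not in $T$.

Mark each non-root node $v$ independently with probability $\nu_v$. Let $\mathbf T$ consist of the marked nodes and their descendants, and set $p(T)=\mathbb P(\mathbf T=T)$. This probability is positive for every closed $T$.

For $v\in\partial T$, let $\mathcal F(T,v)$ be the family of closed sets that do not contain $v$ and agree with $T$ outside the subtree rooted at $v$. We need three properties.

(P1) $\sum_{T'\in\mathcal F(T,v)}p(T')=p(T)(1-\nu_v)/\nu_v$.

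Indeed, let $E$ be the event that $\mathbf T$ agrees with $T$ outside the subtree of $v$. It depends only on the marks outside that subtree, and it implies that no ancestor of $v$ is marked. Hence $p(T)=\mathbb P(E)\nu_v$, and the sum equals $\mathbb P(E)(1-\nu_v)$.

(P2) If $v,w\in\partial T$ are distinct and $T'\in\mathcal F(T,w)$, then $T'\subsetneq T$ and $v\in\partial T'$.

Indeed, $T$ contains the whole subtree of $w$, and $v$ lies outside that subtree.

(P3) If $T'$ is closed and $v\notin T'$, then $T'\in\mathcal F(T,v)$ for some closed $T$ with $v\in\partial T$.

Indeed, take for $T$ the union of $T'$ and the subtree of $v$.

Now split $\{1,\dots,n\}$ into intervals, one for each closed set $T$, of lengths $n_T=np(T)+O(1)$. Write $X[T]$, $W_v[T]$ and $K_v[T]$ for the restrictions of the sources to the interval of $T$.

*Random code generation and encoding.* For each closed $T$, define
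$$
M_T=\Big(X[T],\ \big(W_v[T']\big)_{v\in\partial T,\ T'\in\mathcal F(T,v)}\Big).
$$
As in Slepian–Wolf coding [20], [21], assign to each possible value of $M_T$ an independent uniform bin index of $\lceil np(T)(S+2\epsilon)\rceil$ bits. The offline encoder stores the bin indices of all the $M_T$. At node $v$, the extractor sends those for which $v\in\partial T$.

*Decoding.* The client maintains the following property: at node $v$, it knows $K_v^n$, and it knows $X[T]$ for every $T\ni v$. This holds at a root. Suppose that it holds at the parent $u$ of $v$.

The client treats the sets $T$ with $v\in\partial T$ in order of increasing cardinality. Consider such a $T$. If $w\in\partial T\setminus\{v\}$ and $T'\in\mathcal F(T,w)$, then $X[T']$ has already been decoded, by (P2). The client can therefore compute $W_w[T']$. The only unknown parts of $M_T$ are $X[T]$ and the blocks $W_v[T']$ with $T'\in\mathcal F(T,v)$.

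The client lists the values of $M_T$ that agree with the known parts and satisfy
$$
P\big(x[T]\,\big|\,K_u[T]\big)\ge2^{-n_T(H(X|K_u)+\epsilon)},
$$
$$
P\big(w_v[T']\,\big|\,K_u[T']\big)\ge2^{-n_{T'}(\Delta_v+\epsilon)}\quad\text{for all }T'\in\mathcal F(T,v).
$$
It outputs the listed value that has the received bin index, if there is exactly one. By (P1) and (4), the logarithm of the list size is at most
$$
np(T)\Big(H(X|K_u)+\epsilon+\frac{1-\nu_v}{\nu_v}(\Delta_v+\epsilon)\Big)+O(1)=np(T)(S+\epsilon)+O(1). \tag{5}
$$

A closed set that contains $v$ either contains $u$ or has $v$ in its boundary. So, if these steps succeed, the client knows $X[T]$, and hence $W_v[T]$, for all $T\ni v$. By (P3), it also knows $W_v[T']$ for all $T'\not\ni v$. The property thus holds at $v$.

*Probability of error.* It suffices to bound the error of each step when that step is given the true values of the earlier ones. Its list then depends on the sources only, and not on the binning. By stationarity and the Shannon–McMillan–Breiman theorem, the list contains the true $M_T$ with probability tending to $1$. By (5), another listed value shares its bin with probability at most $2^{-np(T)\epsilon+O(1)}$. The number of steps does not depend on $n$. Hence some sequence of deterministic binnings has vanishing error probability.

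*Rates.* The storage rate tends to $S+2\epsilon$. Along the path to $v$, the client receives exactly the packets with $T\ni v$, each of them once. Its cumulative rate tends to
$$
(S+2\epsilon)\,\mathbb P(v\in\mathbf T)=(S+2\epsilon)\Big(1-\prod_w(1-\nu_w)\Big),
$$
where $w$ runs over the non-root nodes of the path. As $\epsilon\to0$, the factor $1-\nu_w$ tends to $(\lambda_r+h_{\mathrm{parent}(w)})/(\lambda_r+h_w)$. The product telescopes to $\lambda_r/(\lambda_r+h_v)$, which gives (3).

The right side of (3) increases with $h_v$ and equals $H(X|V_r)$ when $h_v=H(X|V_r)$. Finally,
$$
R_v=\bar R_v-\bar R_u=\frac{S\lambda_r\Delta_v}{(\lambda_r+h_u)(\lambda_r+h_v)}\le\frac{S}{\lambda_r}\Delta_v. \qquad\blacksquare
$$

## V. Converse for Reed–Solomon Sources

### A. Source model and lower bound

**Definition 4 (Reed–Solomon sources on a ring).** Let $q$ be a prime power, $L=q-1$, and $1\le d\le L$. Let $\gamma$ generate $\mathbb F_q^*$. Draw independent uniform polynomials $P_1,P_2,\dots$ over $\mathbb F_q$ of degree less than $d$. The $i$-th symbol of $X_{(l)}$ is $P_i(\gamma^l)$. The navigation graph has edges $0\to l$ and $l\to l+1$ for all $l\in\{1,\dots,L\}$, source indices being taken cyclically.

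Any $d$ of these sources are independent and uniform, and they determine the others. Thus $H(X)=d\log q$.

**Theorem 5.** *Consider Definition 4 with full memory. Let $1\le k\le d$, $h=k\log q$, and*
$$
\eta=1-\frac{\log(L/d)}{\log q}\le\frac{\log(2d)}{\log q}.
$$
*Take any achievable rates, and let $R$ be the average of the cumulative rates of the $L$ walks $0,l,l+1,\dots,l+k-1$. Then $S\ge H(X)$ and*
$$
R\ge(1-2\eta)\,\frac{Sh}{S-H(X)+h}. \tag{6}
$$
*For $k=1$, the same holds in the other two memory models.*

*Remark:* For fixed $d$ and $q\to\infty$, Theorems 3 and 5 match for every $k$ and every storage rate. In particular, when $S=H(X)$, a client must on average download almost the whole database to obtain a single source.

### B. Two lemmas

The first lemma says that a random curve of low degree that is uniform at one point has nearly full entropy at an average point. It is a Shannon entropy form of the merger theorems of [15], [16]. Green and Ruzsa [18] prove a related inequality for lines. We include a proof, which follows [16] with point-dependent multiplicities as in [17].

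**Lemma 6.** *Let $C$ be a random $N$-tuple of polynomials over $\mathbb F_q$, each of degree less than $d$. Suppose that $C(t_0)$ is uniform on $\mathbb F_q^N$ for some fixed $t_0\in\mathbb F_q$. Then, with $L=q-1$,*
$$
\frac1L\sum_{t\in\mathbb F_q^*}H(C(t))\ge N\log\frac Ld-\log L.
$$

*Proof.* The multiplicity $\operatorname{mult}(F,y)$ of a nonzero polynomial $F$ at $y$ is the least order of a Hasse derivative of $F$ that does not vanish at $y$. We use three facts [16, Lemma 5, Proposition 6, Lemma 8]:

- a Hasse derivative of order $w$ has multiplicity at least $\operatorname{mult}(F,y)-w$ at $y$;
- $\operatorname{mult}(F\circ c,t)\ge\operatorname{mult}(F,c(t))$ for every polynomial curve $c$;
- $\sum_{y\in\mathbb F_q^N}\operatorname{mult}(F,y)\le q^{N-1}\deg F$.

Let $\tau$ be uniform on $\mathbb F_q^*$ and independent of $C$, and let $\pi$ be the distribution of $C(\tau)$. For $M>0$, set $\mu(y)=\lceil M\pi(y)^{1/N}\rceil$. Requiring multiplicity at least $\mu(y)$ at every $y$ imposes
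$$
\sum_y\binom{\mu(y)+N-1}{N}=(1+o(1))\frac{M^N}{N!}
$$
homogeneous linear conditions, as $M\to\infty$ with $N$ and $q$ fixed. The polynomials of degree at most $D$ in $N$ variables form a space of dimension $\binom{D+N}{N}>D^N/N!$. Hence some nonzero $F$ of degree $D\le(1+o(1))M$ meets all the conditions.

Fix a realization $c$ of $C$, and let $w=\operatorname{mult}(F,c(t_0))$. Choose a Hasse derivative $G$ of $F$ of order $w$ with $G(c(t_0))\ne0$. Then $G\circ c$ is a nonzero univariate polynomial of degree at most $(d-1)D$. Its multiplicity at each $t$ is at least $\mu(c(t))-w$. Therefore
$$
\sum_{t\in\mathbb F_q^*}\mu(c(t))\le(d-1)D+Lw.
$$
Since $C(t_0)$ is uniform, the third fact gives $\mathbb Ew\le D/q$. Taking expectations, we obtain
$$
LM\,\mathbb E\big[\pi(C(\tau))^{1/N}\big]\le dD.
$$
Let $M\to\infty$ and apply Jensen's inequality. This gives $2^{-H(C(\tau))/N}\le d/L$. The lemma follows because $H(C(\tau)|\tau)\ge H(C(\tau))-\log L$. $\blacksquare$

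**Lemma 7 (Li and El Gamal [19, Theorem 1 and (1)]).** *For finitely valued random variables $A,Y$, there is a finitely valued $Z$, independent of $A$, such that $Y$ is a function of $(A,Z)$ and*
$$
H(Y|Z)\le I(A;Y)+\log(I(A;Y)+1)+4.
$$

### C. Proof of Theorem 5

Consider a sequence of codes achieving the given rates. Call *client $l$* the client that follows the walk $0,l,\dots,l+k-1$. With vanishing error probability, it recovers
$$
U_l=\big(X^n_{(l)},\dots,X^n_{(l+k-1)}\big)
$$
from a fixed set of stored positions. This is the only property of the codes that we use, and for $k=1$ it holds in all three memory models.

Each $U_l$ is uniform on $\mathbb F_q^{kn}$. Moreover, $U_l=C(\gamma^l)$ for the curve
$$
C(t)=\big(P_i(\gamma^jt)\big)_{1\le i\le n,\ 0\le j<k},
$$
whose components have degree less than $d$.

*Ordering of the stored bits.* Group the stored bits according to the set of clients that read them. This gives $m=2^L$ strings $Y_1,\dots,Y_m$, some possibly empty. Let $p_c$ be the fraction of the $L$ clients that read $Y_c$, and order the strings so that $p_1\ge\dots\ge p_m$. Neither $m$ nor the $p_c$ depend on $n$. Define
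$$
a_c(l)=\tfrac1nI(Y_c;U_l|Y_{<c}),\qquad b_c(l)=\tfrac1nH(Y_c|U_l,Y_{<c}),\qquad e_c(l)=\tfrac1nI(Y_c;U_l,Y_{<c}).
$$
Then
$$
a_c(l)+b_c(l)=\tfrac1nH(Y_c|Y_{<c}),\qquad b_c(l)+e_c(l)=\tfrac1nH(Y_c),\qquad e_c(l)\ge a_c(l).
$$
Pass to a subsequence along which these bounded quantities converge. Let $a_c,b_c,e_c$ be the limits of their averages over $l$.

*Rate constraints.* All the sources can be decoded from the stored string. Fano's inequality and the chain rule therefore give
$$
\sum_ca_c=h,\qquad\sum_cb_c=H(X)-h. \tag{7}
$$
Let $\sigma=S-H(X)+h$. The entropy of each string is at most its length, so
$$
\sum_ce_c\le\sigma,\qquad R\ge\sum_cp_c(b_c+e_c). \tag{8}
$$
Since $e_c\ge a_c$, we get $\sigma\ge h$, that is, $S\ge H(X)$.

*An averaging inequality.* This step is a form of Han's inequality [22]. For a finitely valued $Y$, let
$$
f(j)=\frac1L\sum_lI\big(Y;X^n_{(l)},\dots,X^n_{(l+j-1)}\big),\qquad f(0)=0.
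$$
For $j<d$, the independence of $j+1$ consecutive sources gives
$$
f(j+1)-f(j)=\frac1L\sum_lI\big(X^n_{(l)};Y,X^n_{(l+1)},\dots,X^n_{(l+j)}\big).
$$
These increments are nondecreasing in $j$. Hence $f(k)\le(k/d)f(d)\le(k/d)H(Y)$.

Taking $Y=Y_{\le j}$ yields $\sum_{c\le j}a_c\le(k/d)\sum_{c\le j}(a_c+b_c)$ for each $j$. Multiply by $p_j-p_{j+1}\ge0$, where $p_{m+1}=0$, and sum over $j$. Since $k/d=h/H(X)$, this gives
$$
\sum_cp_cb_c\ge\frac{H(X)-h}{h}\sum_cp_ca_c. \tag{9}
$$

*The contribution of rarely read bits.* We now prove the main inequality: for $0\le j\le m$,
$$
\sum_{c>j}a_c\le\eta h+\sum_{c>j}p_ce_c. \tag{10}
$$

Fix $n$ and a client $l_0$. Apply Lemma 7 to each pair $(A_c,Y_c)$, where $A_c=(U_{l_0},Y_{<c})$. This gives a distribution for a variable $Z_c$ and a function $g_c$.

We realize these variables jointly as follows. Draw $U_{l_0},Z_1,\dots,Z_m$ independently, and set $Y_c=g_c(A_c,Z_c)$ for $c=1,\dots,m$ in turn. Each $Z_c$ is independent of $A_c$, so by induction $(A_c,Y_c,Z_c)$ has the distribution given by Lemma 7. Then draw $P_1,\dots,P_n$ from their conditional distribution given $(U_{l_0},Y_1,\dots,Y_m)$. The sources and the stored strings now have their original joint distribution, and
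$$
H(Y_c|Z_c)\le ne_c(l_0)+O(\log n),\qquad I(Y_c;Z_c)\ge nb_c(l_0)-O(\log n). \tag{11}
$$

Let $Z=(Z_1,\dots,Z_m)$. Conditioned on any value of $Z$, the point $C(\gamma^{l_0})=U_{l_0}$ is still uniform. Applying Lemma 6 to each conditional distribution, with $N=kn$, gives
$$
\frac1L\sum_lH(U_l|Z)\ge n(1-\eta)h-\log L. \tag{12}
$$

We next bound the same entropies from above. The $Z_c$ are independent, so
$$
I(Y_{\le j};Z)\ge\sum_{c\le j}I(Y_{\le j};Z_c)\ge\sum_{c\le j}I(Y_c;Z_c).
$$
Also $H(Y_{\le j})=n\sum_{c\le j}(a_c(l_0)+b_c(l_0))$. With (11), it follows that
$$
H(Y_{\le j}|Z)\le n\sum_{c\le j}a_c(l_0)+O(\log n).
$$
Client $l$ recovers $U_l$ from the strings it reads. By Fano's inequality,
$$
H(U_l|Z)\le H(Y_{\le j}|Z)+\sum_{c>j:\ l\text{ reads }Y_c}H(Y_c|Z_c)+o(n).
$$
Average over $l$ and use (11) and (12):
$$
(1-\eta)h\le\sum_{c\le j}a_c(l_0)+\sum_{c>j}p_ce_c(l_0)+o(1).
$$
The auxiliary variables no longer appear. Averaging over $l_0$, passing to the limit and using (7) proves (10).

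*Combining the bounds.* Let $\rho=h/\sigma$ and $\tilde p_c=\max(p_c,\rho/2)$. For every $\theta>0$, the set $\{c:p_c\le\theta\}$ has the form $\{c>j\}$. By (10),
$$
\sum_{c:\,p_c\le\theta}a_c\le\eta h+\sum_{c:\,p_c\le\theta}p_ce_c.
$$
Multiply by $\theta^{-2}$ and integrate over $[\rho/2,\infty)$. Using (8), we get
$$
\sum_c\frac{a_c}{\tilde p_c}\le\frac{2\eta h}{\rho}+\sum_c\frac{p_ce_c}{\tilde p_c}\le(1+2\eta)\sigma.
$$
Next, $p_c\ge2\rho-\rho^2/\tilde p_c$. For $p_c\ge\rho/2$ this is $(p_c-\rho)^2\ge0$, and otherwise the right side is $0$. Hence
$$
\sum_cp_ca_c\ge2\rho h-(1+2\eta)\rho^2\sigma=(1-2\eta)\rho h. \tag{13}
$$
Finally, (10) with $j=0$ gives $\sum_cp_ce_c\ge(1-\eta)h$. Together with (8), (9) and (13), this yields
$$
R\ge(1-\eta)h+(1-2\eta)\big(H(X)-h\big)\frac h\sigma\ge(1-2\eta)\frac{Sh}{\sigma}. \qquad\blacksquare
$$

## VI. Optimal Transmission and Storage Overheads

**Theorem 8.** *Let $\alpha,\beta>0$, and fix one of the three memory models. The following statements are equivalent.*

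*(i) For every $L$, every $L$ jointly stationary ergodic finite-alphabet sources and every navigation graph, the rates*
$$
S=\beta H(X),\qquad R_v=\alpha H(W_v|K_{\mathrm{parent}(v)})
$$
*are achievable.*

*(ii) The same holds for all i.i.d. finite-alphabet sources.*

*(iii) $1/\alpha+1/\beta\le1$.*

With one-source memory, the transmission rates in (i) are $R_{(k)|(j)}=\alpha H(X_{(k)}|X_{(j)})$.

*Proof.* **Achievability.** Assume (iii), so that $\beta>1$. If $H(X)>0$, apply Theorem 3 with $S=\beta H(X)$. Then $\lambda_r\ge(\beta-1)H(X)$, and so $S/\lambda_r\le\beta/(\beta-1)\le\alpha$. If $H(X)=0$, let $S\to0$ in Theorem 3. This proves (i), which implies (ii).

**Converse.** Assume (ii), and apply Theorem 5 with $k=1$, $S=\beta d\log q$ and $R=\alpha\log q$. We obtain $\beta\ge1$. Letting $q\to\infty$ with $d$ fixed, we also obtain
$$
\alpha\ge\frac{\beta d}{(\beta-1)d+1}.
$$
Letting $d\to\infty$ excludes $\beta=1$ and gives $\alpha\ge\beta/(\beta-1)$. $\blacksquare$

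*Remark:* Suppose that every source can be reached from vertex $0$. By Fano's inequality, every code needs $S\ge H(X)$ and $\bar R_v\ge h_v$. The choice $\alpha=\beta=2$ is therefore within a factor 2 of every achievable tuple, in the storage rate and in all cumulative rates at once. This holds for each individual source distribution.

## VII. Extension to Lossy Coding

Let the database now be i.i.d. with real components of finite variance. For $\delta>0$, let $\mathsf R(\delta)$ be its joint rate-distortion function. This is the infimum of the rates of block quantizers of $X$ that reproduce every source with mean squared error at most $\delta$.

**Definition 9 (Re-encoding scheme).** A re-encoding scheme of length $m$ consists of finitely many messages and finitely many estimates. Message $i$ is any measurable function of $X^m$ with at most $2^{mr_i}$ values. Estimate $j$ is a function of some of the messages, and reproduces one of the sources with mean squared error $D_j$ per symbol.

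This describes a server that keeps the uncompressed data and computes a new message at each step of each navigation. It includes prediction from previously reconstructed sources.

**Theorem 10.** *Consider a re-encoding scheme for real i.i.d. sources with finite variances. Let $\alpha,\beta,\delta,\epsilon>0$ with $1/\alpha+1/\beta\le1$. For some block length, there is a stored string of rate at most $\beta\mathsf R(\delta)+\epsilon$ with the following property. Each message $i$ can be replaced by a fixed set of stored bits of rate at most $\alpha r_i+\epsilon$, in such a way that estimate $j$ can be formed with mean squared error at most*
$$
\big(\sqrt{D_j}+\sqrt{2\delta}\big)^2+\epsilon.
$$

*Proof.* We run the given scheme on a substitute database that is computed from a quantized one. The substitute is obtained by posterior sampling, as in [23].

*Quantization.* Fix $\epsilon'>0$. Take a quantizer of rate at most $\mathsf R(\delta)+\epsilon'$ that meets the distortion $\delta$ on every source. By repetition, we may assume that it has the same length $m$ as the scheme. Call its output $Q$. Using an independent random seed $\omega$, draw $\tilde X^m=\psi(Q,\omega)$ from the conditional distribution of $X^m$ given $Q$.

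*Distortion.* Given $Q$, the blocks $X^m$ and $\tilde X^m$ are independent and identically distributed. So $\tilde X^m$ has the law of $X^m$, and for every $l$,
$$
\mathbb E\big\|X^m_{(l)}-\tilde X^m_{(l)}\big\|^2=2\,\mathbb E\big\|X^m_{(l)}-\mathbb E[X^m_{(l)}|Q]\big\|^2\le2m\delta.
$$
Compute all the messages from $\tilde X^m$. By Minkowski's inequality, estimate $j$ has mean squared error at most $(\sqrt{D_j}+\sqrt{2\delta})^2$ with respect to the true source, on average over $\omega$. There are finitely many estimates. By the law of large numbers, we can fix seeds $\omega_1,\dots,\omega_N$ for $N$ successive blocks so that all these bounds hold within $\epsilon'$ on average over the blocks.

*Encoding.* Regard $N$ successive values of $Q$ as one symbol of a finite-alphabet i.i.d. database. Its entropy is at most $Nm(\mathsf R(\delta)+\epsilon')$. The $N$ corresponding values of message $i$ are a function of this symbol, with entropy at most $Nmr_i$.

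Apply Theorem 3 with one root, constant side information, one child per message, and $S=\beta Nm(\mathsf R(\delta)+\epsilon')$. Then $S/\lambda_r\le\beta/(\beta-1)\le\alpha$, which gives the stated rates. The estimates take finitely many values and the sources have finite variances, so decoding errors of vanishing probability add a vanishing distortion. Taking $\epsilon'$ small completes the proof. $\blacksquare$

## VIII. Conclusion

For finite-alphabet stationary ergodic sources, a server that only extracts bits loses no more than constant factors against the entropy bounds on storage and transmission. The factors that can always be guaranteed are exactly those with $1/\alpha+1/\beta\le1$. The finer rate $Sh/(S-H(X)+h)$ is achievable at every step of a navigation with full memory, and Reed–Solomon sources over large fields show that it cannot be improved in general.

Particular distributions may allow smaller rates, and we have not determined their rate regions. The converse assumes that the extracted positions do not depend on the data. Our construction may also use a number of segments exponential in the size of the navigation forest, so the tradeoff at practical block lengths remains open.
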